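\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{An asymptotically sharp bound on the minimum magnitude in generalized orthogonal matching pursuit with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) selects $N$ indices per iteration. Chen and Ge proved that it finds the support of a $K$-sparse signal $x\in\R^n$ from $y=Ax+e$ if $A$ has normalized columns, its restricted isometry constant (RIC) satisfies
\[
\delta_{NK+1}<\frac{1}{\sqrt{\frac KN+1}},
\]
and the nonzero entries of $x$ are large enough. We determine how large they must be when the noise is white Gaussian with variance $\sigma^2$. Fix $N\geq2$ and $\varepsilon>0$, and let $K\to\infty$ with $\ln K=o(\ln n)$. If
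\[
\min_{i\in\supp(x)}|x_i|\geq(N+\varepsilon)\,\sigma\sqrt{2\ln n},
\]
then, with probability tending to one, the indices selected in $K$ iterations contain the support. The constant $N$ is sharp. We construct matrices with $O(K^2\ln n)$ rows that satisfy the same assumptions, and signals that satisfy the bound with $N-\varepsilon$, for which this probability tends to zero. If the bound on the RIC is multiplied by a fixed $\theta\in(0,1)$, the sharp constant is $1+(N-1)\theta$.
\end{abstract}

\section{Introduction}

Compressive sensing recovers a sparse signal from a small number of noisy linear measurements
\[
y=Ax+e.
\]
Here $A\in\R^{m\times n}$ is the sensing matrix and $x\in\R^n$ is $K$-sparse, that is, $T=\supp(x)$ has at most $K$ elements. Throughout, $A$ and $x\ne0$ are deterministic, the columns $A_i$ have unit length, and $e\sim\mathcal N(0,\sigma^2I_m)$. We write
\[
x_{\min}=\min_{i\in T}|x_i|,\qquad \lambda=\sigma\sqrt{2\ln n}.
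\]
The restricted isometry constant (RIC) $\delta_s$ of Cand\`es and Tao \cite{CT} is the least number such that
\[
(1-\delta_s)\|v\|_2^2\leq\|Av\|_2^2\leq(1+\delta_s)\|v\|_2^2
\]
for every $s$-sparse vector $v$.

Orthogonal matching pursuit (OMP) builds an estimate of $T$ one index at a time. Without noise it succeeds in $K$ iterations when $\delta_{K+1}<1/(3\sqrt K)$, by Davenport and Wakin \cite{DW}. Mo \cite{Mo} found the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$. Under this condition, Wen et al.\ \cite{WZWTM} gave sufficient and necessary bounds on $x_{\min}$ for bounded noise. For Gaussian noise, conditions on $x_{\min}$ in terms of $\lambda$ and the coherence of $A$ were obtained in \cite{BEE,CW}. Amiraz, Krauthgamer and Nadler \cite{AKN} sharpened them and proved a lower bound.

Generalized OMP (gOMP) selects $N$ indices in each iteration \cite{WKS,LT}. An iteration is a \emph{success} if it selects at least one index of $T$. After the work in \cite{WKS,SDC}, Chen and Ge \cite{CG} and Wen, Zhou, Li and Tang \cite{WZLT} showed that, without noise, gOMP succeeds in every iteration until $T$ is exhausted if
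\begin{equation}\label{CGbound}
\delta_{NK+1}<\frac1{\sqrt{\frac KN+1}}.
\end{equation}
Chen and Ge also showed that the first iteration may fail at equality. If some iterations are allowed to fail and $N\geq8$, a small constant bound on the RIC is enough for noiseless recovery in $K$ iterations \cite{Xu,WKLS}.

Less is known about the magnitude that gOMP needs in noise. Suppose that $\delta_{NK+1}\leq\theta/\sqrt{K/N+1}$ with $\theta<1$. Theorem 3.5 of \cite{CG} requires
\[
x_{\min}>\frac{2\sqrt K\,\|e\|_2}{1-\theta},
\]
which is of order $\sigma\sqrt{Km}$ for Gaussian noise. The condition in \cite{WZLT} amounts to order $\sigma\sqrt m/(1-\theta)$. Other sufficient conditions appear in \cite{LSWL,LSRK}. In particular, \cite{LSWL} treats bounds on $\|A'e\|_\infty$ under a stronger assumption on the RIC. We are not aware of a matching lower bound for $N\geq2$ with Gaussian noise.

In this paper we find how far these conditions can be improved. We say that gOMP \emph{recovers the support} if the set $\Lambda^K$ selected in $K$ iterations contains $T$; containment is also the criterion in \cite{CG}. Fix $N$ and $\theta$, and let $K\to\infty$ with $\ln K=o(\ln n)$. We prove that the threshold for recovery with high probability, in the worst case over $A$ and $x$, is
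\begin{equation}\label{threshold}
x_{\min}=\big(1+(N-1)\theta+o(1)\big)\,\sigma\sqrt{2\ln n}.
\end{equation}
This holds for $0<\theta<1$, and also for $\theta=1$ when $N\geq2$. There is no factor $1/(1-\theta)$. Under \eqref{CGbound} itself and for $N\geq2$, the threshold is asymptotically $N\lambda$, which is $N$ times that of an orthogonal matrix.

The term $(N-1)\theta$ comes from the wrong indices that gOMP selects in \emph{successful} iterations. They can be selected because their noise is large, a bias that is classical in subset selection \cite{Mi}. We show that about $(N-1)K$ of them can act together and cancel the correlation of a true index. Our lower bound also covers arbitrary $N,K\geq2$ and any bound $\delta\in(0,1)$ on the RIC, for large $n\geq(NK)^2$. There it shows that $x_{\min}$ must be at least of order $(1+\delta\sqrt{NK})\lambda$. For the matching constant in the upper bound, we must rule out that the same wrong indices also raise the correlations of $N$ competitors whose own noise is large. We do so by the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

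Table 1 gives the algorithm. We run it for $K$ iterations with no test on the residual, and ties may be broken in any way.

\begin{center}
TABLE 1\\ The gOMP algorithm\\[4pt]
\begin{tabular}{lp{9.5cm}}
\hline
\textbf{Input} & $y$, $A$, sparsity level $K$, selection size $N$.\\
\textbf{Initialize} & $r^0=y$, $\Lambda^0=\varnothing$.\\
\hline
\textbf{For} & $k=1,\dots,K$:\\
& form $\Lambda^k$ by adding to $\Lambda^{k-1}$ the $N$ indices $j\notin\Lambda^{k-1}$ with the largest $|\langle A_j,r^{k-1}\rangle|$;\\
& let $r^k$ be the residual of the least squares fit of $y$ by the columns in $\Lambda^k$.\\
\textbf{Output} & $\Lambda^K$.\\
\hline
\end{tabular}
\end{center}

Section 2 contains the notation and the lemmas. Section 3 proves the sufficient condition and then its sharpness.

\section{Notations and preliminaries}

For $v\in\R^n$ and an index set $\Gamma$, the vector $v_\Gamma\in\R^n$ equals $v$ on $\Gamma$ and vanishes elsewhere. The coordinate unit vectors are $e_1,\dots,e_n$, and a prime denotes the transpose. The operator $P^\perp_\Lambda$ projects onto the orthogonal complement of the columns indexed by $\Lambda$. Indices outside $T$ are called \emph{wrong}. We put
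\[
H=A'A-I,\qquad z=A'e.
\]
Each $z_j$ is $\mathcal N(0,\sigma^2)$. In a given iteration, $\beta_1$ is the largest absolute correlation of the residual with an unselected column in $T$. Likewise, $\alpha_N$ is the $N$-th largest one with an unselected wrong column. The iteration is a success if $\beta_1>\alpha_N$.

We first recall some standard facts; see \cite[Chapters 7--9]{FR}.

\begin{lem}\label{standard}
Let $\xi_1,\dots,\xi_M$, $M\geq2$, be jointly Gaussian standard normal variables.
\begin{enumerate}
\item[(i)] $\Prob(|\xi_1|>t)\leq\exp(-t^2/2)$ for $t\geq0$, and $\Prob(\max_j|\xi_j|>\sqrt{2\ln M})\leq(\pi\ln M)^{-1/2}$.
\item[(ii)] $\E\max_j\xi_j\leq\sqrt{2\ln M}$. If all pairwise correlations are at most $\eta\in[0,1)$, then by Slepian's lemma $\E\max_j\xi_j\geq(\sqrt{1-\eta}-o(1))\sqrt{2\ln M}$ as $M\to\infty$.
\item[(iii)] An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Prob(|F-\E F|>t)\leq2\exp(-t^2/(2L^2))$.
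\item[(iv)] For $0<\omega<1$ and $2\leq s\leq n$, there is a matrix with $n$ unit columns, $O(\omega^{-2}s\ln n)$ rows and $\delta_s\leq\omega$.
\end{enumerate}
\end{lem}

In the next two lemmas, $\delta$ is any number with $\delta_{NK+1}\leq\delta<1$.

\begin{lem}\label{rip}
If $|\Gamma\cup\supp(v)|\leq NK+1$, then $\|(Hv)_\Gamma\|_2\leq\delta\|v\|_2$. If $p$ is a positive integer and $p+|\supp(v)|\leq NK+1$, then fewer than $p$ indices $j$ satisfy $|(Hv)_j|>\delta\|v\|_2/\sqrt p$.
\end{lem}
\begin{proof}
Principal submatrices of $H$ of order at most $NK+1$ have norm at most $\delta$. This is the first claim. A set $\Gamma$ of $p$ indices as in the second claim would contradict it.
\end{proof}

\begin{lem}\label{expansion}
Let $|T\cup\Lambda|\leq NK$, $R=T\setminus\Lambda$ and $c=A'P_\Lambda^\perp y$. For every $j\notin\Lambda$,
\[
\big|c_j-x_j-z_j-(Hx_R)_j+(Hz_\Lambda)_j\big|\leq\frac{\delta^2}{1-\delta}\big(\|x_R\|_2+\|z_\Lambda\|_2\big).
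\]
\end{lem}
\begin{proof}
Write $P_\Lambda^\perp y=Ax_R+e-Av$ with $\supp(v)\subseteq\Lambda$. Then $c_j=x_j+z_j+(Hx_R)_j-(Hv)_j$ for $j\notin\Lambda$. The equation $c_\Lambda=0$ reads $v-z_\Lambda=(Hx_R)_\Lambda-(Hv)_\Lambda$. Hence
\[
\|v-z_\Lambda\|_2\leq\delta\big(\|x_R\|_2+\|z_\Lambda\|_2+\|v-z_\Lambda\|_2\big).
\]
It remains to use $|(H(v-z_\Lambda))_j|\leq\delta\|v-z_\Lambda\|_2$.
\end{proof}

For the rest of this section and in Section 3.1, we fix $N\geq1$ and $\theta\in(0,1]$. We let $n\to\infty$ and assume that $K=K(n)$ and $A$ satisfy
\begin{equation}\label{regime}
K\to\infty,\qquad \ln K=o(\ln n),\qquad \delta_{NK+1}\leq\delta:=\frac{\theta}{\sqrt{\frac KN+1}}.
\end{equation}
All statements are for large $n$. The bounds in $o(\cdot)$ and $O(\cdot)$ may depend on the sequence $K(n)$ and on fixed constants. They are uniform in $m$, $\sigma$, $A$, $x$ and all index sets. Put
\[
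a=(N-1)\theta,\qquad \rho=\frac{\delta}{\sqrt{NK+1-\lceil\sqrt K\,\rceil}}.
\]
Then $\delta\leq\theta\sqrt{N/K}$ and $K\rho\to\theta$. Define $J(v)=\{j:|(Hv)_j|>\rho\|v\|_2\}$. By Lemma \ref{rip},
\begin{equation}\label{Jv}
|J(v)|\leq NK\qquad\text{whenever }|\supp(v)|\leq\sqrt K.
\end{equation}

The following lemma shows that few wrong columns interact strongly with the support.

\begin{lem}\label{special}
For fixed $\eta>0$, the set $S=\{w\notin T:\sum_{i\in T}H_{wi}^2>\eta^2/K\}$ has $O(K)$ elements.
\end{lem}
\begin{proof}
Split $T$ into two sets of size at most $p=\lceil K/2\rceil$. It suffices to bound
\[
S_1=\Big\{w\notin T:\sum_{i\in T_1}H_{wi}^2>\frac{\eta^2}{2K}\Big\}
\]
when $T_1$ is either of them. Let $g$ have independent standard normal entries on $T_1$ and vanish elsewhere. With probability $1-o(1)$ we have $\|g\|_2^2\leq4p$. On this event fewer than $p$ indices satisfy $|(Hg)_w|>2\delta$, by Lemma \ref{rip} and $2p\leq NK+1$.

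For $w\in S_1$, the normal variable $(Hg)_w$ has standard deviation at least $\eta/\sqrt{2K}\geq\eta\delta/\sqrt{2N}$. So $\Prob(|(Hg)_w|>2\delta)\geq\pi_0$ for some $\pi_0>0$ depending only on $N$ and $\eta$. Taking expectations gives $(\pi_0-o(1))|S_1|\leq p$.
\end{proof}

For $i\neq w$ and $t>1$, define
\[
J_{iw}(t)=\{j:|H_{ij}|+|H_{wj}|>t\rho\}.
\]

\begin{lem}\label{count}
Fix $s\in(0,1)$ and $t>s^{-1/2}$. For every $i$, the number of indices $w\neq i$ with $|J_{iw}(t)|\geq n^s$ is $O(n^{1-s})$.
\end{lem}
\begin{proof}
Let $d=\lfloor1/(t^2-1)\rfloor+1$. Then
\[
1+\frac1d<t^2,\qquad d\leq\frac{t^2}{t^2-1}<\frac1{1-s}.
\]
Take distinct $w_1,\dots,w_d\neq i$. The $2^{d+1}$ vectors $v=\pm e_i+\frac1d\sum_l\pm e_{w_l}$ have norm less than $t$. Each $j\in\bigcap_lJ_{iw_l}(t)$ therefore lies in $J(v)$ for one of them. By \eqref{Jv}, this intersection has at most $2^{d+1}NK$ elements.

Suppose that $Q\geq dn^{1-s}$ indices $w$ satisfy $|J_{iw}(t)|\geq n^s$. Let $q_j$ count those for which $j\in J_{iw}(t)$. The mean of $q_1,\dots,q_n$ is at least $Qn^{s-1}\geq d$. Convexity and double counting, as in \cite{KST}, give
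\[
n\Big(\frac{Qn^{s-1}}d\Big)^d\leq\sum_{j=1}^n\binom{q_j}d\leq Q^d\,2^{d+1}NK.
\]
Thus $n^{1-d(1-s)}=O(K)$. The exponent is positive, so this contradicts \eqref{regime}.
\end{proof}

We now prove the main lemma. It holds for all sets $B$ and $W$ at once, so it applies to the sets that gOMP chooses after seeing the noise.

\begin{lem}\label{key}
Fix $\eta>0$. With probability $1-o(1)$, the following hold for all $i\in T$, all $W\subseteq T^c$ with $|W|=N$, and all $B$ with $|B|\leq(N-1)K$:
\begin{align}
\max_{w\in W}|(Hz_B)_w|&\leq(a+\eta)\lambda,\label{key1}\\
|(Hz_B)_i|+\min_{w\in W}\big(|z_w|+|(Hz_B)_w|\big)&\leq(1+a+\eta)\lambda.\label{key2}
\end{align}
\end{lem}
\begin{proof}
Put $\zeta_j=|z_j|/\lambda$, so that $\Prob(\zeta_j^2>s)\leq n^{-s}$. Fix $\kappa=1/D$, where the integer $D\geq4$ is so large that $3a\kappa+2N\sqrt\kappa<\eta$. Below, $s$ ranges over the grid $\{\kappa,2\kappa,\dots,1-\kappa\}$, and $t_s=\sqrt{(1+\kappa)/s}$. Let $\mathcal V$ consist of the vectors $e_w$ with $w\notin T$, together with the vectors
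\[
\pm e_i+\frac1h\sum_{l=1}^h\pm e_{w_l}\qquad(i\in T,\ 1\leq h\leq N,\ w_1,\dots,w_h\notin T\text{ distinct}).
\]
Let $\mathcal J$ be the family of all sets $J(v)$ with $v\in\mathcal V$ and all sets $J_{iw}(t_s)$ with $i\in T$, $w\notin T$. This family is deterministic and has at most $n^{N+2}$ members. We call $j$ \emph{exceptional} for $(J,s)$ if $|J|\leq n^s$, $j\in J$ and $\zeta_j^2>s+\kappa$.

With probability $1-o(1)$, the following three statements hold.
\begin{enumerate}
\item[(a)] $\zeta_j\leq1$ for all $j$.
\item[(b)] If $i\in T$, $w\notin T$ and $|J_{iw}(t_s)|\geq n^s$, then $\zeta_w^2\leq1-s+\kappa$.
\item[(c)] Each pair $(J,s)$ with $J\in\mathcal J$ has fewer than $L=(N+3)D$ exceptional indices.
\end{enumerate}
Statement (a) is Lemma \ref{standard}(i). By Lemma \ref{count}, statement (b) concerns $O(Kn^{1-s})$ indices $w$ for each $s$. It therefore fails with probability $O(Kn^{-\kappa})$. For (c), a signed sum of $L$ distinct $z_j$ has variance at most $(1+\delta)L\sigma^2$. It exceeds $L\lambda\sqrt{s+\kappa}$ with probability at most $n^{-L(s+\kappa)/(1+\delta)}$. So (c) fails for a given $s$ with probability at most
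\[
n^{N+2}\,2^L\,n^{Ls}\,n^{-L(s+\kappa)/(1+\delta)}=n^{-1+o(1)}.
\]

Assume (a)--(c), and fix $i$, $W$ and $B$. For $v\in\mathcal V$ we have
\[
\frac{|\langle v,Hz_B\rangle|}{\lambda}\leq\Phi(v):=\sum_{j\in B}|(Hv)_j|\,\zeta_j.
\]
Call $j\in B$ \emph{regular} if $\zeta_j^2>2\kappa$ and $j$ is exceptional neither for $(J(v),\kappa)$ nor for any $(J_{iw}(t_s),s)$ with $w\in W$. The sum of $\zeta_j^2$ over the other indices of $B$ is at most $2\kappa NK+O(1)$. Also $\|(Hv)_B\|_2\leq\sqrt{2N/K}$ by Lemma \ref{rip}. Hence
\begin{equation}\label{Phi}
\Phi(v)\leq\sum_{j\text{ regular}}|(Hv)_j|\,\zeta_j+2N\sqrt\kappa+o(1).
\end{equation}
Since $|J(v)|\leq NK\leq n^\kappa$, a regular index lies outside $J(v)$. As $|B|\rho\leq a+o(1)$, we obtain
\begin{equation}\label{Phi2}
\Phi(v)\leq a\|v\|_2+2N\sqrt\kappa+o(1).
\end{equation}
The choice $v=e_w$ proves \eqref{key1}.

For \eqref{key2}, order $W$ so that $\zeta_{w_1}\geq\dots\geq\zeta_{w_N}$. Let $v_h\in\mathcal V$ have support $\{i,w_1,\dots,w_h\}$ and the signs of $Hz_B$. A minimum is at most an average. So for every $h\leq N$, the left side of \eqref{key2}, divided by $\lambda$, is at most
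\begin{equation}\label{average}
\frac1h\sum_{l=1}^h\zeta_{w_l}+\Phi(v_h).
\end{equation}

\begin{itemize}
\item Case 1: $\zeta_{w_h}^2<1/(h+1)$ for all $h\leq N$.
\end{itemize}
Take $h=N$. We have $\sum_{l=1}^N(l+1)^{-1/2}\leq(N+1)/2$, because only the first two terms exceed $1/2$ and their total excess is less than $1/2$. Moreover,
\[
a\|v_N\|_2=a\sqrt{1+1/N}\leq a+\frac{N-1}{2N}.
\]
By \eqref{Phi2}, the quantity \eqref{average} is at most
\[
\frac{N+1}{2N}+a+\frac{N-1}{2N}+2N\sqrt\kappa+o(1)\leq1+a+\eta.
\]

\begin{itemize}
\item Case 2: $\zeta_{w_h}^2\geq1/(h+1)$ for some $h\leq N$.
\end{itemize}
Take this $h$ and $v=v_h$. We claim that every regular $j$ satisfies
\begin{equation}\label{claim}
|(Hv_h)_j|\,\zeta_j\leq\rho\sqrt{1+6\kappa}.
\end{equation}
If $\zeta_j^2\leq\frac h{h+1}+3\kappa$, this follows from $|(Hv_h)_j|\leq\rho\sqrt{1+1/h}$. Otherwise choose $s$ in the grid with $s+\kappa<\zeta_j^2\leq s+2\kappa$. Then $s>\frac h{h+1}+\kappa>\frac12$, and so
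\[
1-s+\kappa<\frac1{h+1}\leq\zeta_{w_l}^2\qquad(1\leq l\leq h).
\]
By (b), $|J_{iw_l}(t_s)|<n^s$ for these $l$. Being regular, $j$ belongs to none of these sets. Therefore $|(Hv_h)_j|\leq t_s\rho$. Now \eqref{claim} follows from
\[
t_s^2\zeta_j^2\leq(1+\kappa)(1+4\kappa)\leq1+6\kappa.
\]
By (a), \eqref{Phi} and \eqref{claim}, the quantity \eqref{average} is at most $1+a(1+3\kappa)+2N\sqrt\kappa+o(1)\leq1+a+\eta$.
\end{proof}

\textbf{Remark 1.} Estimating the three terms of \eqref{key2} separately gives only $1+2a$. Lemma \ref{count} is what removes the second copy of $a$.

\section{Main results}

\subsection{Sufficient condition}

We first treat a single iteration. Put $u_0=1/(800N^2)$.

\begin{thm}\label{step}
Fix $N\geq1$, $\theta\in(0,1]$ and $\varepsilon>0$. Assume \eqref{regime} and
\begin{equation}\label{mag}
x_{\min}\geq\big(1+(N-1)\theta+\varepsilon\big)\,\sigma\sqrt{2\ln n}.
\end{equation}
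With probability $1-o(1)$, the following holds for all $k<K$. Suppose that $|T\cap\Lambda^k|\geq k$, that $R=T\setminus\Lambda^k$ is nonempty, and that either $\theta<1$ or $|R|\leq(1-u_0)K$. Then iteration $k+1$ is a success.
\end{thm}
\begin{proof}
Fix $\eta>0$ such that
\begin{equation}\label{eta}
\eta+\frac{1+a+\eta}{1+a+\varepsilon}<1,
\end{equation}
and let $S$ be as in Lemma \ref{special}. Let $\Omega$ be the event that the conclusions of Lemma \ref{key} hold, that $\|z\|_\infty\leq\lambda$, and that
\[
\max_{j\in T\cup S}|z_j|\leq2\sigma\sqrt{\ln K}=o(\lambda).
\]
Since $|T\cup S|=O(K)$, we have $\Prob(\Omega)=1-o(1)$. We work on $\Omega$.

Suppose that $l=|T\cap\Lambda^k|\geq k$ and $R\neq\varnothing$. Put
\[
B=\Lambda^k\setminus T,\qquad u=\frac{|R|}K,\qquad q=\frac{\|x_R\|_2}{\sqrt{|R|}}\geq(1+a+\varepsilon)\lambda.
\]
Then $|B|=Nk-l\leq(N-1)l\leq(N-1)(1-u)K$. In particular $|T\cup\Lambda^k|+N\leq NK+1$. Let $c=A'r^k$. The error in Lemma \ref{expansion} is $O(q/\sqrt K)$, and $\|Hz_{T\cap\Lambda^k}\|_\infty\leq\delta\sqrt K\,o(\lambda)=o(q)$. Hence
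\begin{align}
c_i&=x_i+(Hx_R)_i-(Hz_B)_i+o(q)&&(i\in R),\label{ci}\\
c_w&=z_w+(Hx_R)_w-(Hz_B)_w+o(q)&&(w\notin T\cup\Lambda^k).\label{cw}
\end{align}
Let $W$ consist of the $N$ unselected wrong indices with the largest $|c_w|$, so that $\alpha_N=\min_{w\in W}|c_w|$.

\begin{itemize}
\item Case 1: $|R|\leq\sqrt K$.
\end{itemize}
Here $\|Hx_R\|_\infty\leq\delta K^{1/4}q=o(q)$. Choose $i\in R$ with $|x_i|\geq q$. By \eqref{ci}, \eqref{cw}, \eqref{key2} and \eqref{eta},
\[
\beta_1-\alpha_N\geq q-(1+a+\eta)\lambda-o(q)>0.
\]

\begin{itemize}
\item Case 2: $|R|>\sqrt K$.
\end{itemize}
We have $\delta\|z_B\|_2\leq N\lambda=o(\|x_R\|_2)$. So \eqref{ci} and Lemma \ref{rip} give
\begin{equation}\label{close}
\|c_R-x_R\|_2=o(\|x_R\|_2),\qquad\text{and hence}\qquad\beta_1\geq(1-o(1))q.
\end{equation}
If some $w\in W$ lies outside $S$, then $|(Hx_R)_w|\leq\eta q$. By \eqref{cw} and \eqref{key1},
\begin{equation}\label{alpha1}
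\alpha_N\leq\eta q+(1+a+\eta)\lambda+o(q).
\end{equation}
This is less than $\beta_1$ by \eqref{eta}.

If $W\subseteq S$, then $z_w=o(q)$ on $W$. Lemma \ref{rip} gives
\[
\frac1N\big\|(H(x_R-z_B))_W\big\|_2^2\leq\frac{\theta^2}K\big(uKq^2+(N-1)(1-u)K\lambda^2\big).
\]
Since $\theta^2(N-1)\leq a\leq(1+a)^2/4$, it follows from \eqref{cw} that
\begin{equation}\label{alpha2}
\alpha_N\leq\Big(\sqrt{\theta^2u+\tfrac14(1-u)}+o(1)\Big)q.
\end{equation}
If $\theta<1$ or $u\leq1-u_0$, the square root is bounded by a constant less than one. Thus $\alpha_N<\beta_1$ again.
\end{proof}

For $\theta=1$, Theorem \ref{step} does not exclude an early failure. The proof of the next theorem shows that gOMP makes up for such a failure when $N\geq2$.

\begin{thm}\label{upper}
Fix $N\geq1$, $\theta\in(0,1]$ and $\varepsilon>0$, with $\theta<1$ if $N=1$. Under \eqref{regime} and \eqref{mag},
\[
\Prob(T\subseteq\Lambda^K)=1-o(1).
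\]
In particular, for fixed $N\geq2$ and $K\to\infty$ with $\ln K=o(\ln n)$, this holds under \eqref{CGbound} whenever $x_{\min}\geq(N+\varepsilon)\sigma\sqrt{2\ln n}$.
\end{thm}
\begin{proof}
We work on the event $\Omega$ above. If every iteration succeeds until $T$ is exhausted, we are done. By Theorem \ref{step}, this is the case when $\theta<1$.

So let $\theta=1$ and $N\geq2$, and let iteration $k_0+1$ be the first to fail while part of $T$ is unselected. Write $R_k=T\setminus\Lambda^k$. Let $R=R_{k_0}$ and $q=\|x_R\|_2/\sqrt{|R|}\geq2\lambda$. Theorem \ref{step} gives $|R|>(1-u_0)K$, and so $k_0<u_0K$.

At this iteration, \eqref{alpha1} and \eqref{alpha2} give $\beta_1\leq\alpha_N\leq(1+o(1))q$. By \eqref{close},
\[
\beta_1\|x_R\|_1\geq\langle c_R,x_R\rangle\geq(1-o(1))|R|q^2.
\]
Consequently
\[
\sum_{i\in R}(|x_i|-q)^2=2|R|q^2-2q\|x_R\|_1=o(Kq^2).
\]
Thus $|x_i|\geq0.9q$ for all but $o(K)$ indices of $R$.

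Let $k_1=\lceil2u_0K\rceil$ and consider $k_0\leq k<k_1$. Then $|\Lambda^k|\leq K/(400N)$. Hence $|T\cup\Lambda^k|\leq NK$ and $\|Hz_{\Lambda^k}\|_\infty\leq\lambda/20\leq q/40$. As $\|x_{R_k}\|_2\leq\sqrt Kq$, Lemma \ref{expansion} yields
\begin{equation}\label{rough}
\big|\langle A_j,r^k\rangle-x_j-z_j-(Hx_{R_k})_j\big|\leq q/30\qquad(j\notin\Lambda^k).
\end{equation}
By Lemma \ref{rip} with $p=100N$, the set
\[
F_k=\{j:|(Hx_{R_k})_j|>q/10\}
\]
has fewer than $100N$ elements. At least $K/2$ indices $i\in R_k$ have $|x_i|\geq0.9q$, and $z_i=o(q)$ on $T$. So by \eqref{rough}, at least $N$ unselected indices have absolute correlation above $3q/4$. A wrong index $w$ selected in iteration $k+1$ must also exceed this level. Since $|z_w|\leq q/2$, it satisfies $|(Hx_{R_k})_w|>q/5$.

Divide the integers $k\in[k_0,k_1)$ into classes according to the value of
\[
\big\lfloor100N\|x_{R_k}\|_2^2/(Kq^2)\big\rfloor\in\{0,1,\dots,100N\}.
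\]
Let $k^*$ be the first member of the class of $k$. Since $R_k\subseteq R_{k^*}$,
\[
\|x_{R_{k^*}}-x_{R_k}\|_2^2=\|x_{R_{k^*}}\|_2^2-\|x_{R_k}\|_2^2\leq\frac{Kq^2}{100N}.
\]
It follows that $\|Hx_{R_{k^*}}-Hx_{R_k}\|_\infty\leq q/10$. Hence every wrong index selected in iteration $k+1$ lies in $F_{k^*}$. No index is selected twice, so iterations $k_0+1,\dots,k_1$ select at most $100N(100N+1)$ wrong indices in all. As $N\geq2$ and $k_1-k_0\to\infty$,
\[
|T\cap\Lambda^{k_1}|\geq k_0+N(k_1-k_0)-O(1)\geq k_1.
\]
In particular $|R_{k_1}|\leq(1-u_0)K$. By Theorem \ref{step} and induction, every later iteration succeeds until $T$ is exhausted. Therefore $T\subseteq\Lambda^K$.
\end{proof}

\subsection{Sharpness}

The next theorem does not assume \eqref{regime}. Its matrix adds a common component to nearly orthogonal columns, as in \cite{AKN}, where this makes the first iteration of OMP fail. Its signal decays rapidly; Xu \cite{Xu} observed numerically that such signals can force gOMP to use $K$ iterations. In our example the first $K-1$ iterations succeed, and the wrong indices they select make the last one fail.

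\begin{thm}\label{lower}
Fix $\varepsilon\in(0,1)$. Let $N\geq1$, $K\geq2$, $0<\delta<1$ and $n\geq(NK)^2$, with $n$ sufficiently large in terms of $\varepsilon$. There is a matrix $A\in\R^{m\times n}$ with unit columns,
\[
\delta_{NK+1}<\delta,\qquad m\leq C_\varepsilon NK\big(\delta^{-2}+\delta^2N^2K^2\big)\ln n,
\]
and there is a $K$-sparse signal $x$ with
\begin{equation}\label{lowmag}
x_{\min}\geq(1-\varepsilon)\Big(1+\frac{(N-1)(K-1)\,\delta}{(1+\delta)\sqrt{NK}}\Big)\,\sigma\sqrt{2\ln\frac n{NK}},
\end{equation}
such that $\Prob(T\subseteq\Lambda^K)=o(1)$ as $n\to\infty$, uniformly in $N$, $K$ and $\delta$. The constant $C_\varepsilon$ depends only on $\varepsilon$.
\end{thm}
\begin{proof}
By scaling we may take $\sigma=1$. Put $\eta=\varepsilon/4$, $b=(N-1)(K-1)$ and $\lambda_0=\sqrt{2\ln(n/(NK))}$. Then $\lambda/\sqrt2\leq\lambda_0\leq\lambda$. Let
\[
\mu=\frac{(1-\eta)\delta}{(1+\delta)\sqrt{NK}},\qquad
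\omega=\eta\min\Big\{\delta,\ \frac1{20\sqrt{NK}\,(1+\delta\sqrt{NK})}\Big\}.
\]

\emph{The matrix.} By Lemma \ref{standard}(iv), choose unit vectors $u_j$, $K<j\leq n$, whose matrix $U$ has RIC of order $NK+1$ at most $\omega$. Add $K$ orthonormal vectors $f_1,\dots,f_K$ orthogonal to all $u_j$. The dimension is $m=K+O(\omega^{-2}NK\ln n)$. This gives the stated bound, since $2NK\leq\delta^{-2}+\delta^2N^2K^2$.

Partition $\{K+1,\dots,n\}$ into groups $G_1,\dots,G_K$. Let each group consist of $2N$ cells, each of size at least $\lfloor(n-K)/(2NK)\rfloor$. For $0\leq\tau\leq\mu$, put $\gamma=\sqrt{1-\mu^2-\tau^2}$ and
\[
A_j=\begin{cases}
f_j,&1\leq j\leq K,\\
\tau f_i+\mu f_K+\gamma u_j,&j\in G_i,\ i<K,\\
u_j,&j\in G_K.
\end{cases}
\]
These columns have unit length.

Let $\chi$ be the indicator vector of $G_1\cup\dots\cup G_{K-1}$. At $\tau=0$, the matrix $H$ is the sum of three terms. They are $\mu(e_K\chi'+\chi e_K')$, $\mu^2(\chi\chi'-\operatorname{diag}\chi)$, and a copy of $U'U-I$ with some rows and columns multiplied by $\gamma$. Hence
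\[
\delta_{NK+1}\leq\mu\sqrt{NK}+\mu^2NK+\omega\leq(1-\eta)\frac{\delta(1+2\delta)}{(1+\delta)^2}+\eta\delta<\delta.
\]
By continuity we can fix $\tau\in(0,\mu]$ for which $\delta_{NK+1}<\delta$ still holds. Put $\nu=\mu/\gamma$ and $\Delta=3\omega\sqrt{NK}\lambda$. From $NK\mu^2\leq1/4$, $NK\geq2$ and the choice of $\omega$, we get
\begin{equation}\label{constants}
\gamma^2\geq\tfrac34,\qquad\nu^2\leq\tfrac16,\qquad b\nu^2\leq\tfrac13,\qquad(1+3b\nu)\Delta<\eta\lambda_0.
\end{equation}
The last inequality uses $1+3b\nu\leq4(1+\delta\sqrt{NK})$.

\emph{The signal.} Let $\xi_j=\langle f_j,e\rangle$ for $j\leq K$ and $\xi_j=\langle u_j,e\rangle$ for $j>K$. Take the $N-1$ largest $\xi_j$ in each of $G_1,\dots,G_{K-1}$, and let $\Sigma$ be the sum of these $b$ numbers. By Lemma \ref{standard}(ii), the maximum of $\xi_j$ over any cell has mean at least $(\sqrt{1-\eta}-o(1))\lambda_0$. As $\sqrt{1-\eta}>1-\eta$, for large $n$ we have
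\[
(1-\eta)b\lambda_0\leq\E\Sigma\leq b\lambda.
\]
Define $x$, supported on $T=\{1,\dots,K\}$, by
\[
x_K=(1-3\eta)\lambda_0+\nu\,\E\Sigma,\qquad x_i=X^{K-i}\quad(i<K).
\]
The deterministic number $X\geq\max\{1,x_K\}$ is chosen below. Then \eqref{lowmag} holds, and $0<x_K\leq(1+b\nu)\lambda$.

With probability $1-o(1)$, the following three statements hold.
\begin{enumerate}
\item[(a)] $|\xi_j|\leq\lambda$ for all $j$.
\item[(b)] $|\xi_K-\nu(\Sigma-\E\Sigma)|\leq\eta\lambda_0$.
\item[(c)] At least $N$ indices $j\in G_K$ have $\xi_j>(1-\eta)\lambda_0$.
\end{enumerate}
Statement (a) is Lemma \ref{standard}(i). The variable $\Sigma$ is a maximum of linear forms in $e$, each of norm at most $\sqrt{(1+\omega)b}$. So $\xi_K-\nu\Sigma$ is $2$-Lipschitz, and (b) follows from Lemma \ref{standard}(iii). By the same lemma, the maximum over a given cell exceeds $(1-\eta)\lambda_0$ with probability $1-o(1)$. Markov's inequality shows that, with probability $1-o(1)$, this happens in at least half of the $2N$ cells of $G_K$. This is (c). We assume (a)--(c) from now on.

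\emph{The first $K-1$ iterations.} We show by induction that for $k\leq K-1$,
\begin{equation}\label{path}
\Lambda^k=\{1,\dots,k\}\cup B,
\end{equation}
where $B$ consists of $N-1$ indices from each of $G_1,\dots,G_k$. Assume this for some $k\leq K-1$, and put $c=A'r^k$. The selected columns span the same space as $f_1,\dots,f_k$ and the vectors $\nu f_K+u_l$, $l\in B$. Therefore
\[
r^k=y-\sum_{i\leq k}(x_i+\xi_i)f_i-\sum_{l\in B}h_l(\nu f_K+u_l)
\]
for some vector $h$ supported on $B$. The matrix of the normal equations for $h$ has smallest eigenvalue at least $1-\omega\geq3/4$. Their right side has entries $\nu(x_K+\xi_K)+\xi_l$, of magnitude at most $(2\nu+b\nu^2+1)\lambda\leq9\lambda/4$. So $\|h\|_2\leq3\sqrt b\,\lambda$. By Lemma \ref{rip} applied to $U$, the vector $d=(U'U-I)h$ satisfies $\|d\|_\infty\leq\Delta$.

We have
\[
c_K=x_K+\xi_K-\nu\sum_{l\in B}h_l,\qquad\langle u_j,r^k\rangle=\xi_j-h_j-d_j.
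\]
Orthogonality of $r^k$ to $\nu f_K+u_l$ gives $h_l=\nu c_K+\xi_l-d_l$ for $l\in B$. Hence
\begin{equation}\label{mask}
(1+|B|\nu^2)\,c_K=x_K+\xi_K-\nu\sum_{l\in B}(\xi_l-d_l).
\end{equation}
Moreover $c_i=0$ for $i\leq k$, and $c_i=x_i+\xi_i$ for $k<i<K$. For an unselected wrong index $j$,
\begin{equation}\label{others}
c_j=\begin{cases}
\tau c_i+\mu c_K+\gamma(\xi_j-d_j),&j\in G_i,\ i<K,\\
\xi_j-d_j,&j\in G_K.
\end{cases}
\end{equation}

On the event (a), the numbers $c_K$, $\xi_j$ and $d_j$ have deterministic bounds that do not depend on $X$. Let $k\leq K-2$ and $X\to\infty$. Then $c_j/x_{k+1}$ tends to $1$ for $j=k+1$, to $\tau\in(0,1)$ for $j\in G_{k+1}$, and to $0$ otherwise. The convergence is uniform in $k$, $B$ and the noise. So one sufficiently large $X$ ensures that iteration $k+1$ selects the index $k+1$ and the $N-1$ indices of $G_{k+1}$ with the largest $\xi_j-d_j$. This proves \eqref{path}. The sum of $\xi_j$ over these $N-1$ indices is within $2(N-1)\Delta$ of the sum of the $N-1$ largest $\xi_j$ in $G_{k+1}$.

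\emph{The last iteration.} For $k=K-1$ we now have
\[
\Big|\sum_{l\in B}(\xi_l-d_l)-\Sigma\Big|\leq3b\Delta.
\]
By \eqref{mask}, (b) and \eqref{constants},
\begin{equation}\label{last}
|c_K|\leq(1-2\eta)\lambda_0+3b\nu\Delta<(1-\eta)\lambda_0-\Delta.
\end{equation}
By (c) and \eqref{others}, at least $N$ indices of $G_K$ have correlation above the right side. Thus $K\notin\Lambda^K$, however ties are broken.
\end{proof}

Theorem \ref{lower} shows that the constant in Theorem \ref{upper} is optimal.

\begin{thm}\label{sharp}
Fix $N\geq1$, $\theta\in(0,1]$ and $\varepsilon>0$, and let $K\to\infty$ with $\ln K=o(\ln n)$. For large $n$ there are matrices $A$ with unit columns and $O(K^2\ln n)$ rows, and $K$-sparse signals $x$, such that
\[
\delta_{NK+1}<\frac\theta{\sqrt{\frac KN+1}},\qquad x_{\min}\geq\big(1+(N-1)\theta-\varepsilon\big)\,\sigma\sqrt{2\ln n},
\]
and $\Prob(T\subseteq\Lambda^K)\to0$.
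\end{thm}
\begin{proof}
Apply Theorem \ref{lower} with $\delta=\theta/\sqrt{K/N+1}$ and with $\min\{\varepsilon,1\}/(2N)$ in place of $\varepsilon$. We have $\delta^{-2}+\delta^2N^2K^2=O(K)$ and
\[
\frac{(N-1)(K-1)\delta}{(1+\delta)\sqrt{NK}}\to(N-1)\theta,\qquad\frac{\ln(n/(NK))}{\ln n}\to1.\qedhere
\]
\end{proof}

\textbf{Remark 2.} Theorems \ref{upper} and \ref{sharp} together give \eqref{threshold}. This is a worst-case threshold over all signals with a given $x_{\min}$. The signals in the lower bound have a very large dynamic range, and we do not determine the threshold when that range is bounded.

\medskip
\textbf{Remark 3.} The failure is caused by the additional selections. Let $N\geq2$ and $\varepsilon<(N-1)\theta$ in Theorem \ref{sharp}, and run OMP on the same $A$ and $y$. By the computation above with $B=\varnothing$, it first selects $1,\dots,K-1$. Then $c_K=x_K+\xi_K$, while every wrong correlation is at most $\mu|c_K|+\lambda$ in magnitude, and $\mu\to0$. So OMP returns exactly $T$ with probability $1-o(1)$.

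\medskip
\textbf{Remark 4.} For square matrices, the failure in Theorem \ref{sharp} persists for many more iterations. Take $U=I$, so that $d=0$. Give each of $G_1,\dots,G_{K-1}$ only $\lfloor n^{1-\eta}/K\rfloor$ indices, split evenly into cells, and put the rest in $G_K$. Each cell maximum still has mean at least $(\sqrt{1-\eta}-o(1))\lambda_0$, so the proof is unchanged.

With probability $1-o(1)$, by \eqref{others} and \eqref{last}, all correlations outside $G_K$ after $K-1$ iterations are at most $(\sqrt{1-\eta}+o(1))\lambda$ in magnitude. The number of $j\in G_K$ with $\xi_j>\sqrt{1-\eta/2}\,\lambda$ is binomial with mean $n^{\eta/2-o(1)}$. Each of these columns is orthogonal to all other columns, so selecting it changes no other correlation. Hence the index $K$ is still missing after $n^{\eta/3}$ iterations, with probability $1-o(1)$.

\medskip
\textbf{Remark 5.} For $N,K\geq2$ and $n\geq(NK)^2$, the right side of \eqref{lowmag} is of order $(1+\delta\sqrt{NK})\lambda$. So for fixed $N\geq2$, no constant multiple of $\lambda$ is a sufficient magnitude once $\delta\sqrt K\to\infty$. In this sense the order $K^{-1/2}$ in \eqref{CGbound} cannot be improved, even for those $N$ for which a constant RIC suffices without noise.

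The order $(1+\delta\sqrt{NK})\lambda$ is also sufficient, without the asymptotic assumptions in \eqref{regime}, if $\delta_{NK+1}\leq\delta$ and $\theta:=\delta\sqrt{K/N+1}\leq1/2$. Indeed, suppose that $|T\cap\Lambda^k|\geq k$ and $T\not\subseteq\Lambda^k$. By \cite[Lemma 4]{WZLT}, the largest entry of $|A'P_{\Lambda^k}^\perp Ax|$ on $T\setminus\Lambda^k$ exceeds its average over any $N$ unselected wrong indices by at least $(1-\theta)x_{\min}$. If $\|z\|_\infty\leq\lambda$, Lemma \ref{rip} gives
\[
\|A'P_{\Lambda^k}^\perp e\|_\infty\leq\Big(1+\frac{\delta\sqrt{NK}}{1-\delta}\Big)\lambda.
\]
So $x_{\min}>4(1+2\delta\sqrt{NK})\lambda$ implies $T\subseteq\Lambda^K$ with probability at least $1-(\pi\ln n)^{-1/2}$.

\end{document}
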